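\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\title{The Capacity of Symmetric PIR on All Graphs with Graph-Replicated Randomness, and on Paths and Cycles with Fully-Replicated Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Symmetric private information retrieval (SPIR) lets a user obtain one message from $N$ non-colluding servers so that no server learns which message was requested and the user learns nothing about the other messages. Meel and Ulukus studied SPIR when the messages are replicated along the edges of a graph, in two settings. In the first, the servers' common randomness is replicated along the same edges, and a strengthened form of database privacy is required. They showed that the capacity is $\frac1N$ for path and regular graphs and asked whether any graph does better. We prove that it is $\frac1N$ for every connected graph, and we determine it for every hypergraph. In the second setting, all servers share the randomness, and the only non-trivial capacity known was that of the path with three vertices. For all $N\geq3$, we prove that the capacity is $\frac{2}{N+1}$ for the path and $\frac{2(N-1)}{N^2}$ for the cycle, and we find the minimum amount of randomness. In both settings we also obtain the exact values when every edge carries $r$ messages. The schemes for the second setting come from an exact criterion for making a linear PIR scheme symmetric. The criterion shows that every linear PIR scheme yields an SPIR scheme with at most $\frac{N}{2(N-1)}$ extra downloaded symbols per message symbol, a bound that cannot be lowered below $\frac12$. It also gives an infinite family of connected graphs whose SPIR capacity with fully-replicated randomness equals their PIR capacity.
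\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user reads one message of a database while hiding its index from each server. The capacity, which is the largest number of desired symbols obtained per downloaded symbol, was found by Sun and Jafar \cite{SJ17} for servers that all store the whole database. Raviv, Tamo and Yaakobi \cite{RTY} introduced graph-based replication, where the vertices are the servers and each edge is a message stored at its endpoints. The PIR capacity is $\frac2N$ for the path $\mathbb P_N$ \cite{Kong} and $\frac2{N+1}$ for the cycle $\mathbb C_N$ \cite{BU19}. Star, complete and general graphs are treated in \cite{SGT23,YJ23,Ge,SK26}, hypergraphs with many messages per edge in \cite{JJ20,JJ23}, and relaxations of user privacy in \cite{local,weak}.

Symmetric PIR (SPIR), due to Gertner et al.\ \cite{GIKM}, also protects the undesired messages from the user. It requires the servers to share randomness that the user does not know. Under full replication its capacity is $1-\frac1N$ \cite{SJ19}, which is below the PIR capacity for every finite number of messages. Wang and Ulukus \cite{WU} showed that this gap disappears if the user holds part of the common randomness.

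Meel and Ulukus \cite{MU}, extending \cite{MU1,MU2}, formulated SPIR on graphs in two settings. With \emph{graph-replicated randomness}, each edge has its own key, and a message must remain hidden even if the messages and keys of other edges are disclosed. They achieved the rate $\frac1N$ on every graph, proved it optimal for path and regular graphs, and left general graphs open. With \emph{fully-replicated randomness}, they found the capacity of $\mathbb P_3$ and gave upper and lower bounds, which do not meet, for longer paths and for cycles. Their lower bounds convert PIR schemes that have the symmetric retrieval property (SRP) of \cite{Kong}, meaning that each of the two servers storing the desired message supplies half of it.

In this work, we close these gaps. In the first setting, we show that every connected graph has capacity $\frac1N$, as a special case of a formula for all hypergraphs. In the second, we determine the capacity and the minimum randomness of every path and cycle, with any uniform number of messages per edge. The main tool is a necessary and sufficient condition for masking a linear PIR scheme: whatever a single answer reveals about the desired message must be offset by redundancy among the answers or by extra download from the other servers. With this condition we remove the SRP hypothesis from the conversion in \cite{MU} for all linear schemes, and we find graphs on which database privacy costs no download at all.

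Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. The proofs for the two settings are in Sections~\ref{sec:gr} and \ref{sec:fr}. Section~\ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}
We use the model of \cite{MU}, written so as to cover hypergraphs. Let $G=([N],E)$ have at least two edges, each containing at least two vertices. The word \emph{graph} always means a connected simple graph, so that $N\geq3$. In the system $G^{(r)}$, each edge $e$ carries $r\geq1$ messages $W_e=(W_{e,1},\ldots,W_{e,r})$, stored at the servers in $e$. We write $G$ for $G^{(1)}$. The messages are independent and uniform on $\F_q^L$, and $\cw$ denotes all of them. The common randomness $\cR$ is independent of $\cw$ and is placed in one of two ways.
\begin{enumerate}
\item[1)] \textit{Graph-Replicated Common Randomness:} $\cR=(R_e)_{e\in E}$ consists of i.i.d.\ keys, and $R_e$ is held by the servers in $e$.
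\item[2)] \textit{Fully-Replicated Common Randomness:} Every server holds all of $\cR$.
\end{enumerate}
A set used as a subscript selects the corresponding messages or keys, and a bar denotes the complement.

The user wants $W_\theta$, where $\theta=(e,\tau)$, and follows the protocol. It has private randomness $\cq$, independent of $(\cw,\cR)$, from which it computes a query $Q_n^{[\theta]}$ for each server $n$. The answer $A_n^{[\theta]}$ is a fixed function of this query and the data held by server $n$. We write $A^{[\theta]}$ for the tuple of all answers. \emph{User privacy} requires that the distribution of each $Q_n^{[\theta]}$ not depend on $\theta$. \emph{Reliability} requires $H(W_\theta|A^{[\theta]},\cq)=0$. In the first setting, \emph{database privacy} requires, for all $J\subseteq E\setminus\{e\}$,
\begin{align}
I\big(W_J;A^{[\theta]},R_{\overline J},W_{\overline{J\cup\{e\}}},\cq\big)&=0 &&\text{if } r=1,\label{eq:db1}\\
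I\big(W_J,W_e\setminus W_\theta;A^{[\theta]},R_{\overline{J\cup\{e\}}},W_{\overline{J\cup\{e\}}},\cq\big)&=0 &&\text{if } r\geq2.\label{eq:db2}
\end{align}
These are the conditions that \cite{MU} imposes on graphs and on multigraphs, respectively. In the second setting, it requires
\begin{align}
I\big(W_{\overline\theta};A^{[\theta]}|\cq\big)=0.\label{eq:db3}
\end{align}

\textit{Capacity:} Let $d_n=H(A_n^{[\theta]})/L$. The \emph{cost} of a scheme is $D=\sum_nd_n$ and its rate is $1/D$. The supremum of the rates is denoted by $\sC$ in the first setting, by $\sC_{FR}$ in the second, and by $\sC_{PIR}$ when there is neither common randomness nor database privacy. We have $\sC_{FR}\leq\sC_{PIR}$, since a PIR user can draw $\cR$ itself and send it with the queries.

\textit{Minimum Randomness:} We put $\rho=H(R_e)/L$ in the first setting and $\rho_{total}=H(\cR)/L$ in the second. Their infima over all SPIR schemes are $\rho^*$ and $\rho^*_{total}$.

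Throughout, $\sH$ and $\sI$ denote entropy and mutual information in $q$-ary units, \emph{conditioned on $\cq$ and divided by $L$}. Thus $\sH(W_\theta)=1$. The following fact is standard \cite{SJ19,SGT23,MU}.

\begin{lemma}\label{lem:inv}
If $U$ and $V$ are functions of $(\cw,\cR)$, then $\sH(A_n^{[\theta]}|U)$ and $\sI(A_n^{[\theta]};V|U)$ do not depend on $\theta$.
\end{lemma}
\begin{Proof}
Given $\cq$, the joint law of $(A_n^{[\theta]},\cw,\cR)$ is determined by the value of $Q_n^{[\theta]}$. The distribution of this value does not depend on $\theta$.
\end{Proof}

We therefore omit the superscript in quantities that involve only one answer.

\begin{definition}[Linear schemes]\label{def:linear}
A scheme is linear if $\cq$ is uniform on a finite set, the common randomness (if any) is a uniform vector, and each query is a matrix that the server applies to its stored symbols. In a linear PIR scheme we take the rows of each query to be independent, and a query may have no rows. Its download, leakage and redundancy are
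\begin{align}
x_n=\sH(A_n),\qquad \alpha_{n,\theta}=\sI(A_n;W_\theta),\qquad z_\theta=\sum_{n}x_n-\sH(A^{[\theta]})\geq0.
\end{align}
We write $D_0=\sum_nx_n$ for the expected number of symbols it downloads per message symbol.
\end{definition}

\section{Main Results}\label{sec:results}
We begin with graph-replicated randomness. The capacities and randomness ratios below are taken over all schemes, linear or not.

\begin{theorem}\label{thm:gr}
Let $G$ be a hypergraph and $r\geq1$. With graph-replicated randomness, every SPIR scheme on $G^{(r)}$ satisfies
\begin{align}\label{eq:region}
\sum_{m\in e\setminus\{n\}}d_m\geq1\qquad\text{for all } e\in E,\ n\in e.
\end{align}
Conversely, for every non-negative rational solution of \eqref{eq:region}, some SPIR scheme downloads $d_nL$ symbols from each server $n$. Hence $1/\sC(G^{(r)})$ is the minimum of $\sum_nd_n$ over these solutions. Moreover, $\rho^*=\frac1{\kappa-1}$, where $\kappa$ is the smallest size of an edge. In particular, for every graph $G$,
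\begin{align}
\sC(G^{(r)})=\frac1N .
\end{align}
\end{theorem}

\begin{remark}
For path and regular graphs, the last statement is \cite[Theorems 1 and 3]{MU} and their multigraph versions. The general case answers the question in the conclusion of \cite{MU}. The value $\rho^*=1$ for graphs is also from \cite{MU}. The linear program \eqref{eq:region} appeared as a converse for PIR with $r\to\infty$ in Jia and Jafar \cite{JJ20}, and Jia and Jia \cite{JJ23} showed that it is tight in that limit. Theorem~\ref{thm:gr} shows that it governs SPIR for every finite $r$, including $r=1$.
\end{remark}

We next turn to fully-replicated randomness.

\begin{theorem}\label{thm:pc}
For all $N\geq3$ and $r\geq1$,
\begin{align}
\frac1{\sC_{FR}(\mathbb P_N^{(r)})}=N-\frac{N-1}{2^r},\qquad
\frac1{\sC_{FR}(\mathbb C_N^{(r)})}=N-\frac{N(N-2)}{(N-1)\,2^r}.
\end{align}
In both cases $\rho^*_{total}=1/\sC_{FR}-1$, and one scheme attains both optima. For $r=1$,
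\begin{align}
\sC_{FR}(\mathbb P_N)=\frac2{N+1},\qquad \sC_{FR}(\mathbb C_N)=\frac{2(N-1)}{N^2}.
\end{align}
The rate and randomness ratio of the path are achievable on every tree with $N$ vertices.
\end{theorem}

\begin{remark}
Only $\mathbb P_3$ with $r=1$ was settled in \cite{MU}. For every other path, Theorem~\ref{thm:pc} strictly improves both the scheme and the converse given there. For cycles, it shows that the converse of \cite{MU} is tight, by lowering the achievable cost by $1-2^{-r}$. For example, the rate on $\mathbb C_3$ rises from $\frac4{11}$ to $\frac49$. Table~\ref{tab:compare} gives the comparison for $r=1$.
\end{remark}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Graph} & \textbf{Achievable in \cite{MU}} & \textbf{Upper bound in \cite{MU}} & \textbf{Capacity}\\
\midrule
Path $\mathbb P_N$, $N\geq4$ & $\frac{2(N-1)}{N^2}$ & $\frac{2(N-1)}{N^2-N+2}$ & $\frac{2}{N+1}$\\
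Cycle $\mathbb C_N$, $N\geq3$ & $\frac{2(N-1)}{N^2+N-1}$ & $\frac{2(N-1)}{N^2}$ & $\frac{2(N-1)}{N^2}$\\
\bottomrule
\end{tabular}
\caption{SPIR rates with fully-replicated common randomness.}
\label{tab:compare}
\end{table}

The schemes behind Theorem~\ref{thm:pc} come from the next result, which reduces linear SPIR to linear PIR without loss.

\begin{theorem}\label{thm:mask}
Let $G$ be a hypergraph and $r\geq1$. Consider a linear PIR scheme on $G^{(r)}$ and rational numbers $y_1,\ldots,y_N\geq0$ such that
\begin{align}\label{eq:criterion}
z_\theta+\sum_{m\neq n}y_m\geq\alpha_{n,\theta}\qquad\text{for all } n \text{ and }\theta.
\end{align}
Then there is a linear SPIR scheme with fully-replicated randomness that has $d_n=x_n+y_n$ for all $n$ and $\rho_{total}=D-1$. Conversely, every linear SPIR scheme with fully-replicated randomness has $d_n\geq x_n+y_n$ for all $n$, for some linear PIR scheme and some such $y_1,\ldots,y_N$.
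\end{theorem}

\begin{theorem}\label{thm:universal}
Let $G$ be a hypergraph and $r\geq1$. If $G^{(r)}$ has a linear PIR scheme with download $D_0$, then it has an SPIR scheme with fully-replicated randomness such that
\begin{align}\label{eq:universal}
D\leq D_0+\frac{N}{2(N-1)},\qquad \rho_{total}=D-1.
\end{align}
\end{theorem}

\begin{remark}
The same additive term is obtained in \cite[Theorem 5]{MU} for schemes on graphs that satisfy SRP, with $\rho_{total}=\frac{|E|-1}2+\frac N{2(N-1)}$. Theorem~\ref{thm:universal} needs no SRP, and its randomness depends on the download rather than on the number of edges. On complete graphs, where $D_0\leq N$ is achievable \cite{RTY}, it is linear instead of quadratic in $N$. For no $N\geq3$ can the additive term be less than $\frac12$, since $\mathbb P_N$ has a linear PIR scheme with $D_0=\frac N2$ \cite{Kong} and SPIR cost at least $\frac{N+1}2$.
\end{remark}

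The chain $\sC(G)<\sC_{FR}(G)<\sC_{PIR}(G)$ is stated for all graphs in \cite[(10)]{MU}, on the basis of an informal argument. The first inequality is always true, but the second can be an equality. Let $G_s$ be the graph with $N=4s$ vertices obtained by attaching three leaves to each vertex of a cycle of length $s$.

\begin{theorem}\label{thm:free}
For every graph $G$ and every $r\geq1$, we have $\sC(G^{(r)})<\sC_{FR}(G^{(r)})$. For every $s\geq4$,
\begin{align}
\sC_{FR}(G_s)=\sC_{PIR}(G_s)=\frac2N.
\end{align}
\end{theorem}

\section{SPIR with Graph-Replicated Randomness}\label{sec:gr}
This section proves Theorem~\ref{thm:gr}. For a graph, \eqref{eq:region} says that $d_n\geq1$ for every $n$, so the last statement of the theorem follows from the others.

\subsection{Achievability Proof}
The scheme extends those of \cite{RTY,MU}, with a maximum distance separable code in place of the zero-sum code. A related use of such codes for PIR appears in \cite{JJ20,JJ23}.

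Given a rational solution of \eqref{eq:region}, choose $L$ so that all $\ell_n=d_nL$ are integers. By grouping symbols, which changes no ratio, we may work over an extension $\F$ of $\F_q$ with at least $\sum_n\ell_n$ elements. Fix a Vandermonde matrix $[B_1\ \cdots\ B_N]$ with $L$ rows and distinct nodes, where $B_n$ has $\ell_n$ columns. Let $B_f=[B_n]_{n\in f}$ for $f\in E$. By \eqref{eq:region}, $B_f$ has rank $L$ even after one block $B_n$ is deleted. All keys are uniform vectors of length $\max_f\dim\ker B_f$. From $R_f$, the servers in $f$ compute a vector $(Z_{n,f})_{n\in f}$ that is uniform on $\ker B_f$.

Let $\theta=(e,\tau)$. Let $\Pi_e$ be the $L\times rL$ matrix with $\Pi_eW_e=W_\theta$, and let $\Pi_f=0$ for $f\neq e$. Independently for each $f$, the user draws $\ell_n\times rL$ matrices $(M_{n,f})_{n\in f}$ uniformly subject to
\begin{align}\label{eq:grquery}
\sum_{n\in f}B_nM_{n,f}=\Pi_f .
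\end{align}
Server $n$ receives $(M_{n,f})_{f\ni n}$ and returns $A_n^{[\theta]}=\sum_{f\ni n}(M_{n,f}W_f+Z_{n,f})$.

\textit{Reliability:} By \eqref{eq:grquery}, $\sum_nB_nA_n^{[\theta]}=W_\theta$.

\textit{User Privacy:} Since $B_f$ without $B_n$ has rank $L$, every value of $M_{n,f}$ extends to the same number of solutions of \eqref{eq:grquery}. Thus server $n$ sees independent uniform matrices.

\textit{Database Privacy:} Put $Y_f=(M_{n,f}W_f+Z_{n,f})_{n\in f}$. Given $(\cq,\cw)$, the vector $Y_f$ is a function of $R_f$ and is uniform on $\{Y:B_fY=\Pi_fW_f\}$. Let $J'=J$ for \eqref{eq:db1} and $J'=J\cup\{e\}$ for \eqref{eq:db2}. Everything disclosed in either condition is a function of $\cq$, $(Y_f)_{f\in J'}$ and $(W_f,R_f)_{f\notin J'}$. The law of these variables given $\cw$ depends only on $W_\theta$ and $W_{\overline{J'}}$, so they are independent of the protected messages.

To attain $\rho=\frac1{\kappa-1}$, take $L=\kappa-1$ and $\ell_n=1$ for all $n$, and use only $\kappa$ servers of each edge. Every kernel then has dimension one.

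\subsection{Converse Proof}
The converse in \cite{MU} bounds the sum of the downloads at the two ends of an edge. We instead show that no single answer can carry information about a message, even when the data on all other edges is known.

Fix $n\in e$, and let $\theta=(e,1)$ and $U=(W_{\overline e},R_{\overline e})$. We claim that
\begin{align}\label{eq:hidden}
\sI(A^{[\theta']};W_\theta|U)=0\qquad\text{for some index }\theta'.
\end{align}
If $r=1$, take $\theta'$ on another edge and use \eqref{eq:db1} with $J=\{e\}$. The only part of $U$ missing from that condition is $W_{\theta'}$, which is a function of $(A^{[\theta']},\cq)$. If $r\geq2$, take $\theta'=(e,2)$ and use \eqref{eq:db2} with $J=\emptyset$.

By \eqref{eq:hidden} and Lemma~\ref{lem:inv}, $\sI(A_m;W_\theta|U)=0$ for every server $m$. The answers of the servers outside $e$ are functions of $(U,\cq)$. Reliability therefore gives
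\begin{align}\label{eq:grconv}
1=\sH(W_\theta|A_n^{[\theta]},U)\leq\sum_{m\in e\setminus\{n\}}\sH(A_m|U).
\end{align}
Since $\sH(A_m|U)\leq d_m$, this proves \eqref{eq:region}.

For the randomness, we show that $\sI(A_m;W_e|U)=0$. For $r=1$ this was just proved. For $r\geq2$, condition \eqref{eq:db2} with $J=\emptyset$ and reliability give $\sI(A^{[\theta]},W_\theta;W_e\setminus W_\theta|U)=0$. Hence $\sI(A_m;W_e\setminus W_\theta|W_\theta,U)=0$, and the chain rule gives the claim. It follows that $\sH(A_m|U)=\sH(A_m|W_e,U)\leq\sH(R_e)=\rho$. Applying \eqref{eq:grconv} to a smallest edge yields $(\kappa-1)\rho\geq1$, which completes the proof of Theorem~\ref{thm:gr}.

\section{SPIR with Fully-Replicated Randomness}\label{sec:fr}
We first prove the two conversion results, then Theorem~\ref{thm:pc}, and finally Theorem~\ref{thm:free}. Applying \eqref{eq:db3} to an index other than $\theta$ and using Lemma~\ref{lem:inv} shows that every SPIR scheme satisfies
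\begin{align}\label{eq:single}
\sI(A_n;W_\theta)=0\qquad\text{for all } n\text{ and }\theta.
\end{align}

\subsection{SPIR from PIR Schemes}
The conversion in \cite{MU} attaches a key symbol to each queried message symbol, and downloads further key symbols to unmask the desired ones. We keep the idea of downloading pure randomness, but choose the masks jointly so that they cancel during decoding. Extra download is then needed only for what a single server would reveal by itself. As in \cite{MU}, the queries tell the servers which masks to use.

\begin{example}[Path graph]
Let $\mathbb P_4$ store $(a_1,a_2)$, $(b_1,b_2)$ and $(c_1,c_2)$, where the user swaps the subscripts $1$ and $2$ with probability $\frac12$. Let $(s_1,s_2,s_3)$ be the image of $\cR\in\F_q^3$ under a uniform invertible matrix chosen by the user. Table~\ref{tab:p4} masks the PIR scheme of \cite{Kong} with one extra symbol from server~2. The rate is $\frac25$ and $\rho_{total}=\frac32$.
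\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
desired & server 1 & server 2 & server 3 & server 4\\
\hline
$a$ & $a_1+s_1$ & $a_2+b_2+s_2,\ \ s_1$ & $b_2+c_2+s_3$ & $c_2+s_3-s_2$\\
$b$ & $a_1+s_1$ & $a_1+b_1+s_1,\ \ s_3$ & $b_2+c_2+s_2$ & $c_2+s_2$\\
$c$ & $a_1+s_1$ & $a_1+b_1+s_2,\ \ s_3$ & $b_1+c_1+s_2-s_1$ & $c_2+s_3$\\
\hline
\end{tabular}
\caption{A capacity-achieving SPIR scheme for $\mathbb P_4$.}
\label{tab:p4}
\end{table}

\subsubsection{Proof of Theorem~\ref{thm:mask}}
\textit{Block Formation:} Let the user's randomness in the PIR scheme be uniform on $\Omega$. Use messages made of $|\Omega|$ blocks, assign the elements of $\Omega$ to the blocks by a uniform bijection, and run the PIR scheme on each block with the assigned element. By user privacy, the multiset of queries sent to server $n$ does not depend on $\theta$. The server sees it in uniformly random order, so user privacy is preserved.

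Let $L$ now denote the new message length. Entropies of linear functions are ranks, and ranks add over blocks. Hence, for \emph{every} bijection, the following hold.
\begin{itemize}
\item The query of server $n$ has $x_nL$ independent rows.
\item Its row space meets the space of linear forms in $W_\theta$ in dimension $\alpha_{n,\theta}L$.
\item The linear relations among the rows of all queries form a space of dimension $z_\theta L$.
\end{itemize}
By repeating all elements of $\Omega$ equally often, we may assume that each $y_nL$ is an integer. We also pass to an extension field $\F$ with $|\F|>N+1$, which changes no rank.

\textit{Choice of Decoder:} Append $y_nL$ zero rows to the query of server $n$, and call the result $M_n$. Regard $\cw$ as a column vector and let $M_n$ act on it, with zero columns for the messages that server $n$ does not store. Stack the $M_n$ into a matrix $M$ with $\ell=\sum_n(x_n+y_n)L$ rows.

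Let $\mathcal D$ be the space of row vectors $b\in\F^\ell$ such that $bM\cw$ is a linear form in $W_\theta$ alone. It contains $\mathcal Z=\{b:bM=0\}$, whose dimension is $\zeta=(z_\theta+\sum_my_m)L$. By reliability, $\dim\mathcal D=\zeta+L$. Let $\mathcal D_n$ consist of the vectors in $\mathcal D$ that are supported on the rows of server $n$. By \eqref{eq:criterion},
\begin{align}
\dim\mathcal D_n=(\alpha_{n,\theta}+y_n)L\leq\zeta .
\end{align}
Thus $\mathcal Z,\mathcal D_1,\ldots,\mathcal D_N$ all have codimension at least $L$ in $\mathcal D$.

There is an $L$-dimensional subspace $\mathcal B\subseteq\mathcal D$ that meets each of them only in $0$. Indeed, if a subspace of dimension less than $L$ has this property, its sums with them are $N+1$ proper subspaces of $\mathcal D$. These cannot cover $\mathcal D$ because $|\F|>N+1$, and any vector outside them can be adjoined.

Since $\mathcal B\cap\mathcal Z=\{0\}$, the user can find an $L\times\ell$ matrix $B=[B_1\ \cdots\ B_N]$ with row space $\mathcal B$ and $BM\cw=W_\theta$. Since $\mathcal B\cap\mathcal D_n=\{0\}$, the matrix $B$ still has rank $L$ when $B_n$ is deleted.

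\textit{Common Randomness Assignment:} Let $\cR$ be uniform on $\F^{\ell-L}$. The user draws an $\ell\times(\ell-L)$ matrix $C$ whose columns are a uniformly random ordered basis of $\ker B$. Let $C_n$ be the rows of $C$ that belong to server $n$. This server receives $(M_n,C_n)$ and returns
\begin{align}
A_n^{[\theta]}=M_n\cw+C_n\cR .
\end{align}

\textit{Reliability:} Since $BC=0$, we have $BA^{[\theta]}=W_\theta$.

\textit{User Privacy:} As $B$ without $B_n$ has rank $L$, the projection of $\ker B$ to the coordinates of server $n$ is onto. Hence $C_n$ has full row rank. Given $\theta$ and the bijection, $C$ is a fixed basis multiplied on the right by a uniform invertible matrix. Such multiplication is transitive on the matrices of full row rank of a given size. So $C_n$ is uniform on these matrices, independently of $M_n$ and whatever $\theta$ is.

\textit{Database Privacy:} Given $(\cq,\cw)$, the answer vector is uniform on $\{Y\in\F^\ell:BY=W_\theta\}$. This law involves no other message, so \eqref{eq:db3} holds.

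Each answer is uniform, so $d_n=x_n+y_n$. Also $\rho_{total}=(\ell-L)/L=D-1$.

\textit{Necessity:} Take a linear SPIR scheme and set $\cR=0$ in its answers. After dependent rows are discarded, this is a linear PIR scheme whose entropies are those of the SPIR scheme conditioned on $\cR$. Put $y_n=\sI(A_n;\cR)$, which is rational. Then $x_n+y_n=\sH(A_n)\leq d_n$. By reliability and \eqref{eq:single},
\begin{align}
\sum_{m\neq n}(x_m+y_m)&\geq\sH(A^{[\theta]}|A_n^{[\theta]})=1+\sH(A^{[\theta]}|A_n^{[\theta]},W_\theta)\\
&\geq1+\sH(A^{[\theta]}|\cR)-\sH(A_n,W_\theta|\cR)\\
&=1+\Big(\sum_mx_m-z_\theta\Big)-(x_n+1-\alpha_{n,\theta}).
\end{align}
This rearranges to \eqref{eq:criterion} and completes the proof.

\subsubsection{Proof of Theorem~\ref{thm:universal}}
Let $T$ be the given PIR scheme and let $a=\max_{n,\theta}\alpha_{n,\theta}\leq1$. Applying Theorem~\ref{thm:mask} directly with $y_n=\frac a{N-1}$ proves the claim only when $a\leq\frac12$. In general, we remove from $T$ some messages that leak heavily, which saves download, and retrieve them in a way that creates redundancy. All entropies below refer to $T$.

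\textit{Choice of Messages:} For a set $\Lambda$ of message indices, let $S(\Lambda)=\sum_n\sI(A_n;W_\Lambda)$. For $\theta\notin\Lambda$,
\begin{align}\label{eq:increment}
S(\Lambda\cup\{\theta\})-S(\Lambda)=\sum_n\sI(A_n;W_\theta|W_\Lambda).
\end{align}
Start from $\Lambda=\emptyset$, and add indices one at a time as long as some index has increment \eqref{eq:increment} at least $a$. By the definition of $a$, the final set $\Lambda$ has size $t\geq1$. Let $\phi$ be the last index added, and let $b$ be the minimum of its increment and $1$. Then $a\leq b\leq1$, and
\begin{align}\label{eq:greedy}
S(\Lambda)\geq(t-1)a+b,\qquad \sI(A_n;W_\theta|W_\Lambda)\leq a\quad\text{for all } n\text{ and }\theta\notin\Lambda.
\end{align}

\textit{A Second PIR Scheme:} The scheme $T'$ has two independent parts. The first part runs $T$ with $W_\Lambda$ replaced by zero and dependent rows discarded. It uses the desired index $\theta$ if $\theta\notin\Lambda$, and the index $\phi$ otherwise. It downloads $\sum_n\sH(A_n|W_\Lambda)=D_0-S(\Lambda)$.

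In the second part, for each $\xi\in\Lambda$ we fix two servers that store $W_\xi$, and the user tosses a separate fair coin. If $\xi=\theta$, the coin selects one of the two servers to send $W_\xi$. If $\xi\neq\theta$, it decides whether both or neither send $W_\xi$. Each of the two is asked with probability $\frac12$ in either case. So $T'$ is private and reliable, and by \eqref{eq:greedy} its download is at most $D_0+c$, where
\begin{align}
c=(t-1)(1-a)+(1-b)\geq0 .
\end{align}
We claim that the leakage and redundancy of $T'$ satisfy
\begin{align}\label{eq:deficit}
\alpha'_{n,\theta}-z'_\theta\leq b-\frac t2\qquad\text{for all } n\text{ and }\theta.
\end{align}
The two parts involve disjoint sets of messages, so their parameters add. If $\theta\notin\Lambda$, the second part has redundancy $\frac t2$, and $\alpha'_{n,\theta}\leq a\leq b$ by \eqref{eq:greedy}. If $\theta\in\Lambda$, the second part has redundancy $\frac{t-1}2$, and $\alpha'_{n,\theta}\leq\frac12$. With $\Lambda'=\Lambda\setminus\{\phi\}$, the redundancy of the first part is then
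\begin{align}
\sum_n\sH(A_n|W_\Lambda)-\sH(A^{[\phi]}|W_\Lambda)
&=\Big[\sum_n\sH(A_n|W_{\Lambda'})-\sH(A^{[\phi]}|W_{\Lambda'})\Big]\notag\\
&\quad+1-\big(S(\Lambda)-S(\Lambda')\big),
\end{align}
because $A^{[\phi]}$ determines $W_\phi$. Both the left side and the bracket are non-negative, so this redundancy is at least $1-b$. This proves \eqref{eq:deficit}.

\textit{Mixing:} Run $T'$ with probability $\lambda=\min\{1,2a/t\}$, which is rational, and run $T$ otherwise. The parameters of this linear PIR scheme are the weighted averages of those of $T'$ and $T$. Its download is at most $D_0+\lambda c$, and its leakage exceeds its redundancy by at most
\begin{align}
\delta=(1-\lambda)a+\lambda\Big(b-\frac t2\Big)=\Big(a-\frac{\lambda t}2\Big)+\lambda(b-a)\geq0 .
\end{align}
Theorem~\ref{thm:mask} with $y_n=\frac\delta{N-1}$ gives $D-D_0\leq\frac N{N-1}(\lambda c+\delta)$, and
\begin{align}
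\lambda c+\delta=a+\lambda t\Big(\frac12-a\Big).
\end{align}
If $\lambda t=2a$, the right side is $2a(1-a)\leq\frac12$. Otherwise $t<2a\leq2$, so $t=\lambda=1$ and the right side is $\frac12$. This proves \eqref{eq:universal}.

\subsection{Schemes for Trees and Cyclic Graphs}\label{sec:schemes}
Put $p=2^{-r}$. We use PIR schemes with $L=1$ in which each server returns one signed sum or nothing, a format also used in \cite{Ge,SK26}. Give the two ends of each edge $f$ opposite signs $\sigma_{n,f}=\pm1$. The query of server $n$ is a \emph{label} $h_{n,f}\in\{0,1\}^r$ for each edge $f\ni n$. The server is silent if all its labels are zero, and otherwise returns $\sum_{f\ni n}\sigma_{n,f}h_{n,f}^\top W_f$.

For $\theta=(e,\tau)$, let $u$ be the $\tau$th unit vector and let $\oplus$ denote addition modulo $2$. Call a labeling \emph{valid} if the two labels of each edge $f\neq e$ agree, and the two labels of $e$ differ exactly in position $\tau$. The answers then sum to $\pm W_\theta$, with a sign known to the user. In such a scheme, $x_n$ is the probability that server $n$ is not silent, and $\alpha_{n,\theta}$ is the probability that it is asked for $W_\theta$ alone.

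\subsubsection{Trees}
Deleting $e$ splits the tree into two components. Draw $v$ uniformly from $\{0,1\}^r$. The servers in one component use the label $v$ on all their edges, and those in the other use $v\oplus u$. For a path with $r=1$, this is the one-symbol form of the scheme in \cite{Kong}. The labeling is valid, and each server sees one uniform label repeated on all its edges. Thus the scheme is private and $x_n=1-p$.

We have $\alpha_{n,\theta}\leq p$ at a leaf, and $\alpha_{n,\theta}=0$ at any other server. Since $N\geq3$, some server is not a leaf. Taking $y_m=p$ at that server and $y_m=0$ elsewhere satisfies \eqref{eq:criterion}. Theorem~\ref{thm:mask} gives $D=N(1-p)+p=N-(N-1)p$ and $\rho_{total}=D-1$.

\subsubsection{Cyclic Graphs}
Number the servers around the cycle so that $e=\{N,1\}$. A valid labeling is a sequence $(g_0,g_1,\ldots,g_N)$ with $g_N=g_0\oplus u$, in which server $n$ receives $(g_{n-1},g_n)$. Define
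\begin{align}\label{eq:gamma}
\gamma=\frac p{1+(N-1)(2^r-1)},\qquad\mu=(2^r-1)\gamma,\qquad\text{so that}\quad\gamma+(N-1)\mu=p .
\end{align}
The user draws the sequence according to Table~\ref{tab:cycle}, where each $*$ is an independent uniform non-zero label. By \eqref{eq:gamma}, each value of $g_0$ has probability $p$, so the probabilities sum to one.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llc@{}}
\toprule
$(g_0,g_1,\ldots,g_N)$ & \textbf{Cases} & \textbf{Probability of each}\\
\midrule
$(v,0,\ldots,0,v\oplus u)$ & $v\in\{0,1\}^r$ & $\gamma$\\
$(u,*,\ldots,*,0,\ldots,0)$ & $t$ stars, $1\leq t\leq N-1$ & $\mu$\\
$(0,\ldots,0,*,\ldots,*,u)$ & $t$ stars, $1\leq t\leq N-1$ & $\mu$\\
$(v,*,\ldots,*,v\oplus u)$ & $v\notin\{0,u\}$ & $p-\gamma$\\
\bottomrule
\end{tabular}
\caption{Distribution of the labels on $\mathbb C_N^{(r)}$.}
\label{tab:cycle}
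\end{table}

\textit{User Privacy:} We claim that every server sees the same law. The patterns (non-zero, zero) and (zero, non-zero) have probability $\mu$ each, the pattern (zero, zero) has probability $p-\mu$, and given the pattern, the non-zero labels are independent and uniform.

Let $2\leq n\leq N-1$. The non-zero labels of server $n$ are stars. The first pattern arises only from the second row with $t=n-1$, and the second pattern only from the third row with $t=N-n$. Both labels vanish in the first row, in the second row with $t\leq n-2$, and in the third row with $t\leq N-n-1$. These cases have total probability $2^r\gamma+(N-3)\mu=p-\mu$.

For server $1$, the label $g_0$ is uniform. For each $v\neq0$, the event $(g_0,g_1)=(v,0)$ arises only from the first row and has probability $\gamma=\mu/(2^r-1)$. The event $g_0=0$, $g_1\neq0$ arises only from the third row with $t=N-1$ and has probability $\mu$. A non-zero $g_1$ is always a star. This gives the claim for server $1$. Server $N$ follows because the distribution is invariant under reversal. The common law is symmetric in the two labels and does not involve $u$ or $n$, so it does not depend on $\theta$.

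We have $x_n=1-p+\mu$ and $\alpha_{n,\theta}\leq\gamma$. Theorem~\ref{thm:mask} with $y_n=\frac\gamma{N-1}$ gives $\rho_{total}=D-1$ and, by \eqref{eq:gamma},
\begin{align}
D=N\Big(1-p+\mu+\frac\gamma{N-1}\Big)=N\Big(1-p+\frac p{N-1}\Big)=N-\frac{N(N-2)}{N-1}\,p .
\end{align}

\subsection{Capacity Upper Bounds}
We now prove the converse part of Theorem~\ref{thm:pc}. For an arbitrary scheme on a graph, put
\begin{align}
c_n=\sH(A_n),\qquad\beta_{n,f}=\sH(A_n|W_{\overline f},\cR)\leq c_n,\qquad\Psi=\max_\theta\sH(A^{[\theta]}|W_\theta).
\end{align}
Reliability gives $\sH(A^{[\theta]})=1+\sH(A^{[\theta]}|W_\theta)$. Together with \eqref{eq:db3}, it also gives $\sH(A^{[\theta]}|W_\theta)=\sH(A^{[\theta]}|\cw)\leq\sH(\cR)$. Hence every SPIR scheme satisfies
\begin{align}\label{eq:psi}
D\geq\sum_nc_n\geq1+\Psi,\qquad\rho_{total}\geq\Psi,
\end{align}
and it suffices to bound $\Psi$. The first lemma is known \cite{SJ17,Kong,MU}, and does not use database privacy.

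\begin{lemma}\label{lem:edge}
For every edge $f=\{i,j\}$, we have $\beta_{i,f}+\beta_{j,f}\geq2(1-p)$.
\end{lemma}
\begin{Proof}
Let $U_t=(W_{\overline f},\cR,W_{f,1},\ldots,W_{f,t})$ and $w_t=\sH(A_i|U_t)+\sH(A_j|U_t)$. For $\theta=(f,t)$, the answers of $i$ and $j$ determine $W_\theta$ given $(U_{t-1},\cq)$. Therefore
\begin{align}
w_{t-1}\geq\sH(A_i^{[\theta]},A_j^{[\theta]}|U_{t-1})=1+\sH(A_i^{[\theta]},A_j^{[\theta]}|U_t)\geq1+\frac{w_t}2 .
\end{align}
Since $w_r=0$, we obtain $w_0\geq2-2^{1-r}$.
\end{Proof}

\begin{lemma}\label{lem:chain}
Let $v_1,\ldots,v_N$ be a Hamiltonian path of $G$ with edges $f_t=\{v_t,v_{t+1}\}$. Then every SPIR scheme satisfies
\begin{align}
\Psi\geq c_{v_1}+\sum_{t=2}^{N-1}\beta_{v_t,f_t}.
\end{align}
\end{lemma}
\begin{Proof}
Take $\theta=(f_1,1)$ and expand $\sH(A^{[\theta]}|W_\theta)$ by the chain rule along the path. The first term is $c_{v_1}$ by \eqref{eq:single}. For $2\leq t\leq N-1$, the variables $(W_{\overline{f_t}},\cR,\cq)$ determine $W_\theta$ and the answers of $v_1,\ldots,v_{t-1}$. So the $t$th term is at least $\beta_{v_t,f_t}$. The last term is non-negative.
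\end{Proof}

\subsubsection{Proof for Path Graphs}
In \cite{MU}, the forward and backward expansions are paired for one fixed desired message. We pair expansions for two different messages, one at each end of the path, so that the end edges are counted too. Let $f_n=\{n,n+1\}$. Apply Lemma~\ref{lem:chain} in both directions, and use $c_1\geq\beta_{1,f_1}$ and $c_N\geq\beta_{N,f_{N-1}}$. By Lemma~\ref{lem:edge},
\begin{align}
2\Psi\geq\sum_{n=1}^{N-1}\big(\beta_{n,f_n}+\beta_{n+1,f_n}\big)\geq2(N-1)(1-p).
\end{align}
Thus $1+\Psi\geq N-(N-1)p$. By \eqref{eq:psi}, the tree scheme is optimal on the path in both download and randomness.

\subsubsection{Proof for Cyclic Graphs}
This bound is due to \cite{MU}, and we include a short derivation for completeness. Sum Lemma~\ref{lem:chain} over the $2N$ directed Hamiltonian paths of the cycle. Each $c_n$ appears twice, and each $\beta_{n,f}$ with $n\in f$ appears $N-2$ times. By Lemma~\ref{lem:edge} and \eqref{eq:psi},
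\begin{align}
2N\Psi\geq2(1+\Psi)+2N(N-2)(1-p).
\end{align}
Thus $1+\Psi\geq N-\frac{N(N-2)}{N-1}p$. With \eqref{eq:psi} and Section~\ref{sec:schemes}, this completes the proof of Theorem~\ref{thm:pc}.

\subsection{Comparison of the Capacities}
We prove Theorem~\ref{thm:free}, again using the labelings of Section~\ref{sec:schemes}.

\textit{Strict Inequality:} Choose a valid labeling uniformly at random, as in \cite{Ge}. Each server sees independent uniform labels. With $p_n=2^{-r\deg(n)}$, we have $x_n=1-p_n$ and $\alpha_{n,\theta}\leq p_n$. Number the servers so that $p_1\geq\cdots\geq p_N$. Then $y_1=p_2$, $y_2=p_1$ and $y_n=0$ for $n\geq3$ satisfy \eqref{eq:criterion}. The resulting cost is $N-\sum_{n\geq3}p_n<N$, and the claim follows from Theorem~\ref{thm:gr}.

\textit{Scheme for $G_s$:} Here $r=1$, so a query is a set of incident edges. Call the cycle vertices $i\in\mathbb Z_s$ \emph{hubs}. We will make the query of each hub uniform on the six sets that consist of one cycle edge and two leaf edges. Each leaf will be asked for its edge with probability $\frac13$.

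For a hub $i$ and a cycle edge $f\ni i$, \emph{activating $(i,f)$} means the following. The user picks two of the three leaves of $i$ uniformly, asks hub $i$ for $f$ and their two edges, and asks these two leaves for their edges. The three answers sum to $\sigma_{i,f}W_f$.

If the desired edge is a cycle edge $e=\{i,j\}$, the user activates either $(i,e)$ or $(j,e)$, each with probability $\frac12$. If it is a leaf edge $e$ at hub $i$, the user draws $\epsilon=\pm1$ uniformly and does one of the following.
\begin{enumerate}
\item[(a)] With probability $\frac23$, it picks one of the other two leaf edges $e'$ at $i$ uniformly. With $f=\{i,i+\epsilon\}$, it asks hub $i$ for $\{e,e',f\}$, asks the leaf of $e'$ for $e'$, and activates $(i+\epsilon,f)$.
\item[(b)] With probability $\frac13$, it asks the leaf of $e$ for $e$. With $f=\{i+\epsilon,i+2\epsilon\}$, it activates both $(i+\epsilon,f)$ and $(i+2\epsilon,f)$.
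\end{enumerate}
All these labelings are valid.

We check that no non-empty query exceeds its target probability. When $e$ is a leaf edge, hub $i$ receives each of four sets with probability $\frac16$, and each of its leaves is asked with probability $\frac13$. Since $s\geq4$, the hubs $i$, $i+1$ and $i-1$ are distinct and differ from $i\pm2$. So each of the hubs $i\pm1$ is activated with probability $\frac13+\frac16=\frac12$, and every other hub with probability at most $\frac13$. When $e$ is a cycle edge, each hub is likewise activated with probability at most $\frac12$. A hub activated with probability at most $\frac12$ receives each set with probability at most $\frac12\cdot\frac13=\frac16$, and each of its leaves is asked with probability at most $\frac12\cdot\frac23=\frac13$.

Whenever a server has received no query, the user sends it a dummy query, possibly empty, drawn in proportion to the probability that is missing from its target law. The dummy answers are ignored in the PIR decoding. Every server now sees its target law for every $\theta$, so we have a linear PIR scheme with $D_0=s+\frac{3s}3=\frac N2$.

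A hub always returns a sum of three messages. Hence $\alpha_{n,\theta}=0$ unless $n$ is a leaf and $\theta$ is its edge, in which case $\alpha_{n,\theta}=\frac13$. For such $\theta$, the six answers from the two activations in case (b) sum to zero, so $z_\theta\geq\frac13$. Thus \eqref{eq:criterion} holds with all $y_n=0$, and $\sC_{FR}(G_s)\geq\frac2N$.

\textit{Converse for $G_s$:} We apply the neighborhood argument of Sadeh, Gu and Tamo \cite{SGT23} to an arbitrary PIR scheme. Denote one hub by $0$, its leaves by $1,2,3$, and their messages by $W_1,W_2,W_3$. Let $U$ consist of all messages other than $W_1$ and $W_2$. Given $(U,\cq)$, only servers $0$, $1$ and $2$ can have non-constant answers. Reliability for $W_2$ therefore gives $\sI(A_0;W_2|U)\geq1-c_1-c_2$. Lemma~\ref{lem:edge} gives $\sH(A_0|U,W_2)\geq1-c_1$. Adding the two, we get
\begin{align}
c_0+2c_1+c_2\geq2 .
\end{align}
Averaging over the cyclic shifts of the leaves yields $c_0+c_1+c_2+c_3\geq2$. Summing over the hubs gives $D\geq2s=\frac N2$. Hence $\frac2N\leq\sC_{FR}(G_s)\leq\sC_{PIR}(G_s)\leq\frac2N$, which completes the proof.

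\section{Conclusion}\label{sec:conclusion}
With graph-replicated randomness and the database privacy conditions of \cite{MU}, the SPIR capacity of every hypergraph is given by a linear program, and it equals $\frac1N$ for all connected graphs. With fully-replicated randomness, we determined the capacity and the minimum randomness of all paths and cycles with uniform edge multiplicity. For linear schemes, we showed that the price of database privacy is governed by the leakage and the redundancy of the underlying PIR scheme.

Several questions remain. We have not determined $\sC_{FR}$ for general graphs, or even for star and complete graphs with more than three vertices. The best additive constant in Theorem~\ref{thm:universal} lies between $\frac12$ and $\frac N{2(N-1)}$ for $N\geq3$, and we do not know whether such a bound holds for non-linear PIR schemes. Finally, our converse for graph-replicated randomness uses \eqref{eq:db1} and \eqref{eq:db2}. It would be useful to know the capacity when the keys are graph-replicated and only \eqref{eq:db3} is required.

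\end{document}
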